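# A SHORT PROOF OF THE SUBDIFFERENTIAL CHARACTERIZATION OF CONTINUOUS (SEMI-) STRICTLY QUASICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniilidis and Garcia Ramos showed that a continuous function $f:X\to\mathbb R\cup\{+\infty\}$ with convex domain in a Banach space is (semi-) strictly quasiconvex exactly when its Clarke-Rockafellar subdifferential is variationally (semi-) strictly quasimonotone on that domain. We give short proofs of both theorems under the same hypotheses. They rest on one inclusion, which places the points having a subgradient directed towards $y$ in the closure of the strict sublevel set at $y$. The only result that the proofs take from the literature is the approximate mean value theorem.

## 1. Introduction

A quasiconvex function may be constant on an open set without being minimal there. Semistrict and strict quasiconvexity exclude this behaviour, and one would like to recognize these two properties from first order information. This was achieved for differentiable functions by Hadjisavvas and Schaible [10], and for locally Lipschitz functions by Daniilidis and Hadjisavvas [7].

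The subdifferential of a merely continuous function can be empty along a whole segment. Daniilidis and Garcia Ramos [6] therefore introduced *variational* semistrict and strict quasimonotonicity, which test subgradients near a segment. For continuous functions with convex domain in a Banach space, they proved that these notions characterize semistrict and strict quasiconvexity ([6, Theorems 5 and 7]).

The purpose of this note is to simplify the proofs of these two theorems. With a point $y$ we associate the strict sublevel set $L(y)$ and the set $V(y)$ of points $x$ having a subgradient $x^*$ with $\langle x^*,y-x\rangle>0$. Both variational conditions say that certain segments meet $\overline{V(y)}$. On the other hand, for a continuous quasiconvex function,
$$\overline{V(y)}\subset\overline{L(y)}.$$
The conditions thus supply points in the closure of an open convex set. In each theorem, one convex combination then gives the required point of the set itself.

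Section 2 contains the definitions, the mean value theorem and a comparison with the earlier arguments. In Section 3 we prove the semistrict case (Theorem 5) and the strict case (Theorem 7), which keep the numbers they have in [6].

## 2. Notation and basic definitions

Let $X$ be a Banach space with dual $X^*$. We write $B(x,r)$ for an open ball, $\overline S$ for the norm closure of a set $S$, and $[x,y]$, $[x,y[$, $]x,y[$ for closed, half-open and open segments.

Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with domain $\operatorname{dom}f=\{f<+\infty\}$. Its Clarke-Rockafellar subdifferential is empty outside $\operatorname{dom}f$. At $x\in\operatorname{dom}f$ it is
$$\partial f(x)=\{x^*\in X^*:\langle x^*,u\rangle\le f^\uparrow(x,u)\ \text{ for all }u\in X\},$$
where
$$f^\uparrow(x,u)=\sup_{\delta>0}\ \limsup_{\substack{x'\to x,\ f(x')\to f(x)\\ t\searrow0}}\ \inf_{v\in B(u,\delta)}\frac{f(x'+tv)-f(x')}{t}.$$

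With $x,y$ ranging over distinct points of $\operatorname{dom}f$ and $z$ over $]x,y[$, the function $f$ is

- *quasiconvex* if $f(z)\le\max\{f(x),f(y)\}$;
- *semistrictly quasiconvex* if $f(x)<f(y)$ implies $f(z)<f(y)$;
- *strictly quasiconvex* if $f(z)<\max\{f(x),f(y)\}$.

An operator $T:X\rightrightarrows X^*$ is *quasimonotone* on $A\subset X$ if there are no $x,y\in A$, $x^*\in T(x)$ and $y^*\in T(y)$ with both $\langle x^*,y-x\rangle>0$ and $\langle y^*,x-y\rangle>0$.

As in the proofs of [6], *continuous* means continuous as a map from $X$ to $\mathbb R\cup\{+\infty\}$, so that $\operatorname{dom}f$ is open (see also Remark 8).

We shall use Zagrodny's approximate mean value theorem ([13]; see also [2]).

**Theorem 1.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at two distinct points $a,b$. There exist $c\in[a,b[$, $x_n\to c$ and $x_n^*\in\partial f(x_n)$ such that*
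$$\liminf_n\,\langle x_n^*,b-x_n\rangle\ge\frac{\|b-c\|}{\|b-a\|}\big(f(b)-f(a)\big),\qquad \liminf_n\,\langle x_n^*,b-a\rangle\ge f(b)-f(a).$$

We also need the familiar property of an open convex set $L\subset X$:
$$a\in L,\quad w\in\overline L,\quad 0<\lambda\le1\quad\Longrightarrow\quad\lambda a+(1-\lambda)w\in L.\tag{1}$$
To see it, take $w'\in L$ so close to $w$ that $a'=a+\frac{1-\lambda}{\lambda}(w-w')\in L$. The point in (1) equals $\lambda a'+(1-\lambda)w'$.

Besides the mean value theorem, the proofs in [6] use the subdifferential characterization of quasiconvexity ([12], [1]), a lemma on segments of constancy ([7, Lemma 2.1]) and a criterion in terms of local and global minimizers ([4]). In the semistrict case they build a cone at a non-global local minimizer and choose a maximal ball within which the subdifferential vanishes on the cone. They then seek a subgradient at a suitable distance from the vertex. In the strict case they first reduce to the semistrict one, then separate a segment from a sublevel set by the Hahn-Banach theorem, and build a second cone beyond the separating hyperplane.

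Below, the two cones, the maximal ball, the reduction and the separation are not needed, and (1) replaces the discussion of local minimizers. Only one implication of the characterization of quasiconvexity is used, and we include its proof. The study of these classes through sublevel sets is itself well established: see [4], and [3], [8] for results in which normal cones replace subdifferentials.

## 3. Main result

For $T:X\rightrightarrows X^*$ and $y\in X$ put
$$V_T(y)=\{x\in X:\ \langle x^*,y-x\rangle>0\ \text{ for some }x^*\in T(x)\}.$$
These sets also occur in the work of Bueno and Cotrina [5] on the quasimonotone polar.

**Definition 2** ([6]). Let $T$ be quasimonotone on a nonempty convex set $A$. Then $T$ is

(i) *variationally semistrictly quasimonotone* on $A$ if, for all $x,y\in A$,
$$x\in V_T(y)\quad\Longrightarrow\quad\Big]\frac{x+y}2,\,y\Big[\ \cap\ \overline{V_T(y)}\ne\emptyset;\tag{2}$$

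(ii) *variationally strictly quasimonotone* on $A$ if, for all distinct $x_1,x_2\in A$, there are $z\in\,]x_1,x_2[$, $\delta>0$ and $y\in\{x_1,x_2\}$ such that
$$]z',y[\ \cap\ \overline{V_T(y)}\neq\emptyset\quad\text{for all }z'\in B(z,\delta).\tag{3}$$

**Remark 3.** In [6] these conditions are written with the set $D_T(x,y)$ of those points of $]x,y[$ that are limits of points $z_n$ admitting $z_n^*\in T(z_n)$ with $\langle z_n^*,y-z_n\rangle>0$. This set is exactly $]x,y[\,\cap\,\overline{V_T(y)}$, so only the notation has changed.

For a function $f$ we now write
$$K=\operatorname{dom}f,\qquad V(y)=V_{\partial f}(y),\qquad L(y)=\{x\in X:f(x)<f(y)\}\qquad(y\in K).$$
Both $V(y)$ and $L(y)$ are subsets of $K$. The set $L(y)$ is open when $f$ is continuous, and convex when $f$ is quasiconvex.

The next proposition contains all the nonsmooth analysis we need. Parts (a) and (b) and their proofs are classical ([12], [1], [2]). Part (c) comes from the usual first order computation for quasiconvex functions (compare [7, Lemma 2.1]). The simplification lies in using (c) to pass from the operator back to the function.

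**Proposition 4.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be continuous, with convex domain $K$.*

(a) *If $a,y\in K$, $b\in\,]a,y]$ and $f(a)<f(b)$, then $]a,b[$ meets $\overline{V(y)}$.*

(b) *If $\partial f$ is quasimonotone on $K$, then $f$ is quasiconvex.*

(c) *If $f$ is quasiconvex, then $\overline{V(y)}\subset\overline{L(y)}$ for every $y\in K$.*

**Proof.** (a) By continuity there is $a'\in\,]a,b[$ with $f(a')<f(b)$. Apply Theorem 1 to $a',b$, and write $y=b+s(b-a')$ with $s\ge0$. For large $n$,
$$\langle x_n^*,y-x_n\rangle=\langle x_n^*,b-x_n\rangle+s\langle x_n^*,b-a'\rangle>0.$$
Hence the point $c\in[a',b[$ belongs to $\overline{V(y)}$.

(b) Suppose that $a,y\in K$, $b\in\,]a,y[$ and $f(b)>\max\{f(a),f(y)\}$. By (a), some $c\in\,]a,b[$ lies in $\overline{V(y)}$. Since $b\in\,]c,y[$, we can take $u\in V(y)$ so close to $c$ that $]u,y[$ contains a point $b'$ with $f(b')>f(y)$.

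Choose $u^*\in\partial f(u)$ with $\langle u^*,y-u\rangle>0$. The open half-space $\{v:\langle u^*,v-u\rangle>0\}$ contains $]y,b'[$. This segment meets $\overline{V(u)}$, by (a) applied to the triple $y,b',u$. So the half-space contains a point $v\in V(u)$, and the pair $u,v$ violates quasimonotonicity.

(c) Let $x\in K\setminus\overline{L(y)}$ and $\delta>0$. Every $x'$ close enough to $x$ satisfies $f(y)\le f(x')$ and $y-x'\in B(y-x,\delta)$. For such $x'$, quasiconvexity gives $f(x'+t(y-x'))\le f(x')$ for $0<t\le1$. Therefore $f^\uparrow(x,y-x)\le0$, and $x\notin V(y)$. Thus $V(y)\subset\overline{L(y)}$, and we take closures. $\square$

We turn to the semistrict case. The equivalence of (i) and (ii) below goes back to Hadjisavvas [9]. The observation that (2) halves distances is taken from the proof of [6, Proposition 9], where it serves to establish proper quasimonotonicity.

**Theorem 5** ([6]). *For a continuous function $f:X\to\mathbb R\cup\{+\infty\}$ with convex domain $K$, the following are equivalent:*

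(i) *$f$ is semistrictly quasiconvex;*

(ii) *if $x,y\in K$, $x^*\in\partial f(x)$ and $\langle x^*,y-x\rangle>0$, then $f(z)<f(y)$ for all $z\in[x,y[$;*

(iii) *$\partial f$ is variationally semistrictly quasimonotone on $K$.*

**Proof.** (i)$\Rightarrow$(ii). First, $f$ is quasiconvex, as observed by Karamardian [11]. Otherwise there are $a,c\in K$ and $b\in\,]a,c[$ with $f(b)>\max\{f(a),f(c)\}$. Continuity gives $a'\in\,]a,b[$ with $f(c)<f(a')<f(b)$, which contradicts (i) on $[c,a']$.

Now let $x,y,x^*$ be as in (ii). By Proposition 4(c), $L(y)$ is nonempty, so by (i) it has points arbitrarily close to $y$. Choose $y'\in L(y)$ with $\langle x^*,y'-x\rangle>0$. Then $x\in V(y')\subset\overline{L(y')}$, whence $f(x)\le f(y')<f(y)$. By (i), $[x,y[\,\subset L(y)$.

(ii)$\Rightarrow$(iii). Let $y\in K$ and $x\in V(y)$. Then $f(x)<f(y)$, so (ii) rules out $y\in V(x)$. Thus $\partial f$ is quasimonotone. Moreover $f(\frac{x+y}2)<f(y)$, and Proposition 4(a) with $b=y$ gives (2).

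(iii)$\Rightarrow$(i). By Proposition 4(b), $f$ is quasiconvex. Let $x,y\in K$ with $f(x)<f(y)$. By Proposition 4(a), $V(y)$ is nonempty, so $d=\operatorname{dist}(y,V(y))$ is finite. By (2), $d\le\frac12\|u-y\|$ for every $u\in V(y)$. Hence $d\le d/2$, that is, $d=0$. Proposition 4(c) now gives
$$y\in\overline{V(y)}\subset\overline{L(y)}.$$
Since $x\in L(y)$, (1) yields $[x,y[\,\subset L(y)$. $\square$

**Remark 6.** The last paragraph uses (2) only to show that $V(y)\neq\emptyset$ implies $y\in\overline{V(y)}$. Now $V(y)=\emptyset$ says that $y$ solves the Minty variational inequality for $\partial f$ on $K$, while $y\notin\overline{V(y)}$ says that it does so on a neighbourhood of $y$. Under the hypotheses of Theorem 5, assertions (i)–(iii) are therefore also equivalent to the following: $\partial f$ is quasimonotone, and each of its local Minty solutions in $K$ is global.

The same inclusion settles the strict case.

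**Theorem 7** ([6]). *For a continuous function $f:X\to\mathbb R\cup\{+\infty\}$ with convex domain $K$, the following are equivalent:*

(i) *$f$ is strictly quasiconvex;*

(ii) *$\partial f$ is variationally strictly quasimonotone on $K$.*

**Proof.** (i)$\Rightarrow$(ii). We argue essentially as in [6]. The function $f$ is semistrictly quasiconvex, so $\partial f$ is quasimonotone by Theorem 5. Given distinct $x_1,x_2\in K$, take any $z\in\,]x_1,x_2[$. For some $y\in\{x_1,x_2\}$ the open set $L(y)$ contains $z$, hence a ball $B(z,\delta)$. Proposition 4(a) with $b=y$ gives (3).

(ii)$\Rightarrow$(i). By Proposition 4(b), $f$ is quasiconvex. We claim that $f$ is not constant on any segment $[x_1,x_2]\subset K$ with $x_1\ne x_2$.

Take $z,\delta,y$ as in (3), and translate so that $y=0$. By Proposition 4(c), for each $z'\in B(z,\delta)$ there is $t\in\,]0,1[$ with $tz'\in\overline{L(0)}$. In particular $L(0)$ contains a point $a$. Choose $\varepsilon>0$ with $z'=z-\varepsilon a\in B(z,\delta)$, and take the corresponding $t$. By (1),
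$$\frac{t}{1+t\varepsilon}\,z=\frac{t\varepsilon}{1+t\varepsilon}\,a+\frac1{1+t\varepsilon}\,(tz')\in L(0).$$
This point lies on $[x_1,x_2]$ and has a smaller value than the endpoint $y$. The claim follows.

Suppose now that $x_1\neq x_2$ in $K$ and $f(w)\ge\max\{f(x_1),f(x_2)\}$ for some $w\in\,]x_1,x_2[$. By quasiconvexity, $w$ maximizes $f$ on $[x_1,x_2]$. By the claim, the convex set $L(w)$ meets both $[x_1,w]$ and $[w,x_2]$. It therefore contains $w$, which is absurd. $\square$

We close with a comment on the continuity hypothesis. It plays no part in the proofs above.

**Remark 8.** Theorem 5 fails if $f$ is only lower semicontinuous on $X$ and continuous relative to $K$. Let $f(s,t)=s-\sqrt{s^2+t}$ on $K=\{(s,t)\in\mathbb R^2:t\ge0\}$, and $f=+\infty$ elsewhere. Since $f(s,0)=2\min\{s,0\}$, assertion (i) is false. We check that (iii) holds.

On $K$ we have $f\le0$, and for $\varepsilon>0$,
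$$f(s,t)\le-\varepsilon\iff t\ge2\varepsilon s+\varepsilon^2.$$
Thus $f$ is lower semicontinuous and quasiconvex, which implies that $\partial f$ is quasimonotone [12]. At an interior point $u$ of $K$, the gradient is a positive multiple of $(2\varepsilon,-1)$, where $\varepsilon=-f(u)>0$. By the displayed equivalence, such a point belongs to $V(y)$ whenever $y\in K$ and $f(u)<f(y)$.

Now let $y\in K$ and $x\in V(y)$. The proof of Proposition 4(c) still applies and gives $x\in\overline{L(y)}$, so $f\le f(y)$ on $[x,y]$. As $f$ is strictly decreasing in $t$, every upward translate of $[x,y]$ lies in $V(y)$. Hence $[x,y]\subset\overline{V(y)}$, and (2) holds.
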